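# Stopping Without the Strong Convexity Parameter in Stochastic Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's restart scheme solves stochastic strongly-convex–concave saddle-point problems to a prescribed duality gap $\epsilon$. It needs the modulus $\mu$ and sub-Gaussian gradient noise, and Zhao asked whether these requirements can be dropped. We answer this for Euclidean problems on compact sets with independent oracle calls. Suppose the primal noise has $p$-th moment at most $\sigma^p$, where $p\ge2$, and the primal set is a ball of diameter $D$ in $\mathbb R^d$. For small $\epsilon$ and condition number at least two, every scheme that is not told $\mu$ and halts with a valid guarantee needs order
$$\frac{\sigma^2}{\mu\epsilon}+\Big(\frac{\sigma\min\{D,\sqrt{d\epsilon/\mu}\}}{\epsilon}\Big)^{p/(p-1)}$$
oracle calls. A new stopping test attains this dependence on the primal noise, up to a double logarithm of the condition number. In high dimension, an unknown modulus therefore gives no gain in the noise term under finite variance. Under sub-Gaussian noise it still yields the rate $\epsilon^{-1}\sqrt{\log(1/\epsilon)}$, which is optimal. When $\mu$ is given, finite variance suffices for the rate $\epsilon^{-1}$.

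## 1. Introduction.

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$ be compact convex sets with Euclidean diameters $D_{\mathcal X},D_{\mathcal Y}>0$. We study the saddle-point problem (SPP)
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[S(x,y)\triangleq f(x)+g(x)+\Phi(x,y)-J(y)\big]\tag{1.1}$$
under the Euclidean form of the assumptions of Zhao [18]:

- $f$ is $L$-smooth and $\mu$-strongly convex on $\mathcal X$, with $0<\mu\le L$.
- $g$ and $J$ are known closed convex functions whose domains meet $\mathcal X$ and $\mathcal Y$. Their values, and their proximal maps over these sets, are available.
- $\Phi$ is convex-concave and differentiable. On $\mathcal X\times\mathcal Y$, $\nabla_x\Phi$ is $L_{xx}$-Lipschitz in $x$, $\nabla_y\Phi$ is $L_{yy}$-Lipschitz in $y$, and each is $L_{yx}$-Lipschitz in the other variable.

Accuracy is measured by the duality gap $G(x,y)\triangleq\max_{y'\in\mathcal Y}S(x,y')-\min_{x'\in\mathcal X}S(x',y)$.

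### 1.1. Stochastic oracles and $\mu$-free schemes.

A *primal call* at $(x',x,y)$ returns an unbiased estimate of $\nabla f(x')+\nabla_x\Phi(x,y)$. A *dual call* at $(x,y)$ returns an unbiased estimate of $\nabla_y\Phi(x,y)$ with variance at most $\sigma_y^2$. Given the past, the law of an answer depends only on the query. The error $\delta$ of a primal call satisfies one of the following conditions at every query.

- **(M$_p$)**, for some $2\le p\le\infty$: the $L^p$ norm of $\|\delta\|$ is at most $\sigma_x$.
- **(SG)**: $\mathbb E\exp(\|\delta\|^2/\sigma_x^2)\le e$.

Each condition implies (M$_2$). In the notation of [18], $\sigma_x=\sigma_{x,f}+\sigma_{x,\Phi}$. We attach a function $\Psi$ to the condition in force. It equals $1$ for $t\le1$, and for $t\ge1$,
$$\Psi(t)\triangleq t^{q}\ \text{ under (M}_p\text{)},\quad q\triangleq\frac p{p-1}\in[1,2];\qquad\quad \Psi(t)\triangleq t\sqrt{1+\log t}\ \text{ under (SG)}.$$

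Fix an accuracy $\epsilon>0$ and an error probability $\nu\in(0,1/16]$. A **$\mu$-free scheme** is a randomized algorithm that receives $\epsilon$, $\nu$, the sets, $g$, $J$, the tail condition and all the constants above except $\mu$. On every instance with these data, whatever its modulus $\mu>0$, it may halt at a pair with $G>\epsilon$ only with probability at most $\nu$. Its cost is the expected number of calls.

### 1.2. Related work.

**1.2.1. Known modulus.** For $0<\lambda\le L$, define
$$N_0(\lambda,\epsilon)\triangleq\Big(\sqrt{\tfrac L\lambda}+\tfrac{L_{xx}}\lambda\Big)\log\Big(8+\tfrac{\lambda D_{\mathcal X}^2}\epsilon\Big)+\frac{L_{yx}D_{\mathcal Y}}{\sqrt{\lambda\epsilon}}+\frac{L_{yy}D_{\mathcal Y}^2}\epsilon+\frac{\sigma_x^2}{\lambda\epsilon}+\frac{\sigma_y^2D_{\mathcal Y}^2}{\epsilon^2}.$$
Algorithm 2S of [18] takes $(\epsilon,\nu,\mu)$ as input. Under (SG), it returns a pair with $G\le\epsilon$ with probability at least $1-\nu$. Its complexity has the form $N_0(\mu,\epsilon)$, with the two noise terms multiplied by $\log(\log(1/\epsilon)/\nu)$.

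Lan and Li [10] later obtained accelerated stochastic minimax methods under finite variance. Podlipnova et al. [16] found the optimal deterministic dependence on $L_{xx}$, $L_{yx}$ and $L_{yy}$ when both players have strong curvature. These methods also use the moduli.

**1.2.2. Unknown modulus.** For minimization with a fixed budget of calls, Juditsky and Nesterov [9] adapt to $\mu$ at a logarithmic cost, and Carmon and Hinder [3] at a doubly logarithmic cost. Their error bounds involve the unknown $\mu$, so they do not tell the user when to stop. Accuracy certificates [11, 14] do, but their stochastic error bounds decay at the rate for merely convex problems.

In statistics, the distinction between adaptive estimation and adaptive confidence statements is classical (Low [13]). So is the obstruction caused by rare large observations (Bahadur and Savage [2]).

Sections 4.4.2 and 4.4.4 of [18] leave two questions open.

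(I) *Is there a $\mu$-free version of Algorithm 2S with the same complexity, up to logarithms?*

(II) *Can the sub-Gaussian assumption be replaced by a heavier-tailed one?*

We show that the answer to each question depends on the other.

### 1.3. Main contributions.

Define $R_\lambda\triangleq\min\{D_{\mathcal X},\sqrt{d\epsilon/\lambda}\}$.

(I) **Lower bound (Theorem 3.1).** Let $\mathcal X$ be a ball, $g=J=0$ and $L\ge2\mu$. For small $\epsilon$, every $\mu$-free scheme has cost
$$\Omega\Big(\Big[\frac{\sigma_x^2}{\mu\epsilon}+\Psi\Big(\frac{\sigma_xR_\mu}\epsilon\Big)\Big]\log\frac1\nu\Big)\tag{1.2}$$
on some instance with modulus $\mu$.

For schemes that halt with a guarantee, this answers question (I) negatively, even with bounded noise. Indeed, take $L=2\mu$ and $L_{xx}=L_{yx}=L_{yy}=\sigma_y=0$, keep $\sigma_x^2/(\mu\epsilon)=64$ and $\nu$ fixed, and let $d=\mu D_{\mathcal X}^2/\epsilon$ grow. The bound of [18] is then $O(\log d)$, while (1.2) is $\Omega(\sqrt d)$.

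(II) **Upper bound (Theorem 4.1).** For the whole class (1.1), we construct a $\mu$-free scheme with cost
$$O\Big(\Big[N_0(\mu,\epsilon)+\Psi\Big(\frac{\sigma_xR_\mu}\epsilon\Big)\Big]\log\frac{\log(4L/\mu)}\nu\Big).\tag{1.3}$$
Its terms in $\sigma_x$ match (1.2), apart from the double logarithm of $L/\mu$. When $\mu$ is given, the term in $\Psi$ disappears under (M$_2$) alone. This answers question (II) positively for known $\mu$.

Moments above the second thus leave the exponent of $\epsilon$ unchanged when $\mu$ is known, and determine it in high dimension when $\mu$ is unknown. To our knowledge, the term in $\Psi$ is new, both as a lower bound and as an upper bound.

**Table 1.** Optimal order of the terms in $\sigma_x$, for fixed $\nu$ and $L/\mu$, under the hypotheses of Theorem 3.1.

| Modulus | Primal noise | Complexity |
|---|---|---|
| given | (M$_p$) or (SG) | $\sigma_x^2/(\mu\epsilon)$ |
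| unknown | bounded | $\sigma_x^2/(\mu\epsilon)+\sigma_xR_\mu/\epsilon$ |
| unknown | sub-Gaussian | $\sigma_x^2/(\mu\epsilon)+(\sigma_xR_\mu/\epsilon)\sqrt{\log(\sigma_xR_\mu/\epsilon)}$ |
| unknown | $p$ moments | $\sigma_x^2/(\mu\epsilon)+(\sigma_xR_\mu/\epsilon)^{p/(p-1)}$ |
| unknown | finite variance | $\min\{d\sigma_x^2/(\mu\epsilon),\ \sigma_x^2D_{\mathcal X}^2/\epsilon^2\}$ |

### 1.4. Notation.

Norms are Euclidean, $t_+\triangleq\max\{t,0\}$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. We write $A_i\triangleq i(i+1)/2$. Then $i/A_n\le2/n$ for $i\le n$, and $\sum_{i\le n}i^2/A_n^2\le2/n$.

### 1.5. Organization.

Section 2 collects elementary facts. Section 3 proves the lower bound. Section 4 develops the stopping test and the $\mu$-free scheme. Two propositions with standard proofs are deferred to Section 5.

## 2. Preliminaries.

### 2.1. The function $\Psi$.

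The function $\Psi$ is continuous and nondecreasing. The ratio $\Psi(t)/t^2$ is nonincreasing, and $\Psi(t)/t$ is nondecreasing for $t\ge1$. Hence, for $c\ge1$,
$$\Psi(t)\ge t,\qquad\Psi(ct)\le c^2\Psi(t),\qquad\Psi(t/c)\le1+\Psi(t)/c.\tag{2.1}$$
In particular, $\Psi(t)\le t^2$ for $t\ge1$.

### 2.2. Suboptimality and local suboptimality.

The duality gap splits into two nonnegative parts:
$$G(\hat x,\hat y)=\big[S(\hat x,\hat y)-\min_xS(x,\hat y)\big]+\big[\max_yS(\hat x,y)-S(\hat x,\hat y)\big].\tag{2.2}$$
Each part is a suboptimality in a problem of the form $\min_{\mathcal U}[F\triangleq h+\psi]$. Here $\mathcal U$ is compact and convex with diameter $D$, $h$ is convex and $L_h$-smooth, and $\psi$ is a known closed convex function.

For a candidate $\hat x\in\mathcal U\cap\operatorname{dom}\psi$ and a weight $\kappa>0$, put
$$\Delta\triangleq F(\hat x)-\min_{\mathcal U}F,\qquad\Delta_\kappa\triangleq\max_{x\in\mathcal U}\big\{F(\hat x)-F(x)-\kappa\|x-\hat x\|^2\big\}.$$
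Replacing $x$ by $(x+\hat x)/2$ and using convexity gives
$$\Delta_{\kappa/2}\le2\Delta_\kappa.\tag{2.3}$$
Taking $x$ to be a minimizer of $F$ gives
$$\Delta_\kappa\ge\Delta-\kappa D^2,\qquad\text{and}\qquad\Delta_\kappa\ge\Delta/2\ \text{ if $F$ is $4\kappa$-strongly convex.}\tag{2.4}$$

## 3. Lower bound: construction and analysis.

We take $\Phi=0$ and $g=J=0$, so that $G(x,y)=f(x)-\min_{\mathcal X}f$. Dual calls return zero.

In Sections 3.1 and 3.2, and in the proof of Theorem 3.1, lengths are measured in units of $\sqrt{\epsilon/\mu}$ and function values in units of $\epsilon$. Then $\mu=\epsilon=1$, the noise level is $\sigma=\sigma_x/\sqrt{\mu\epsilon}$, and $R_\mu$ becomes a number $R\le\sqrt d$ with $\sigma R=\sigma_xR_\mu/\epsilon$.

### 3.1. A hidden valley.

We compare $f_0(x)\triangleq\|x\|^2/2$ with functions that have a lower point far from the origin. Let $\rho^2=R^2+12$ and $\alpha=4/\rho^2$. For a unit vector $u$, define
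$$f_u(x)\triangleq f_0(x)-(1-\alpha)\,\omega(\|x-Ru\|),\qquad
\omega(t)\triangleq\begin{cases}\rho^2/4-t^2/2,&t\le\rho/2,\\ (\rho-t)_+^2/2,&t\ge\rho/2.\end{cases}$$
Also let $\gamma_u(x)\triangleq(\rho-\|x-Ru\|)_+$.

**Lemma 3.1.**

(A) *$f_u$ is $\alpha$-strongly convex and $2$-smooth, and $f_u(Ru/2)\le-2$.*

(B) *For every $x$, we have $\|\nabla f_u(x)-x\|\le\gamma_u(x)$ and $f_u(x)\ge-\gamma_u(x)^2/2$.*

(C) *If $u$ is uniform on the unit sphere, then $\mathbb E\,\gamma_u(x)^4\le(16/R)^4$ for every $x$.*

*Proof.* (A) Up to an affine function, $f_0(x)-\omega(\|x-Ru\|)$ equals $\chi(\|x-Ru\|)$, where $\chi(t)=t^2/2-\omega(t)$. The derivative $\chi'(t)$ equals $2t$ on $[0,\rho/2]$, $\rho$ on $[\rho/2,\rho]$, and $t$ beyond $\rho$. So $\chi(t)$ and $t^2-\chi(t)$ are both convex and nondecreasing. It follows that $\chi(\|\cdot\|)$ is convex and $2$-smooth.

Mixing with $f_0$ with weight $\alpha$ gives the first claim. For the second,
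$$f_u(Ru/2)=(R^2-\rho^2)/4+\alpha\,\omega(R/2)\le-3+1.$$

(B) This follows from $|\omega'(t)|\le(\rho-t)_+$ and $\omega(t)\le(\rho-t)_+^2/2$.

(C) Write $x=\|x\|v$ with $\|v\|=1$. Then
$$\gamma_u(x)\le\frac{(\rho^2-\|x-Ru\|^2)_+}\rho=\frac{(12+2R\langle x,u\rangle-\|x\|^2)_+}\rho\le\frac{12+R^2\langle v,u\rangle^2}R .$$
We have $R^2\le d$ and $\mathbb E(d\langle v,u\rangle^2)^4\le105<4^4$. Minkowski's inequality completes the proof. ∎

Part (C) is uniform in $x$, so a scheme gains nothing by querying far from the origin.

### 3.2. An oracle that imitates $f_0$.

At a query $x$, let $b=\nabla f_u(x)-x$ and $\beta=2\|b\|/\sigma$. If $b=0$, the oracle returns $x$, and we set $\pi_u(x)=0$. Otherwise it returns $x+b/\pi_u(x)$ with probability $\pi_u(x)\triangleq1/\Psi(1/\beta)$, and returns $x$ with the remaining probability.

**Lemma 3.2.** *This oracle is unbiased for $\nabla f_u$ and satisfies the tail condition with constant $\sigma$. If $X\triangleq\sigma R/32$ and $u$ is uniform on the unit sphere, then for every $x$,*
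$$\mathbb E\,\pi_u(x)\le2/\Psi(X),\qquad\Pr\{\pi_u(x)>1/2\}\le16X^{-4}.\tag{3.1}$$

*Proof.* Unbiasedness is immediate. The error vanishes if $\beta=0$ or $\beta\ge1$, so let $0<\beta<1$ and write $\pi=\pi_u(x)$. With probability $\pi$, the error has norm at most $\|b\|/\pi$. Otherwise its norm is $\|b\|\le\sigma/2$.

Under (M$_p$) we have $\pi=\beta^q$, so the $L^p$ norm of the error is at most $\|b\|\pi^{-1/q}+\sigma/2=\sigma$.

Under (SG) we have $\pi\le\beta$ and $\|b\|/\pi=(\sigma/2)\sqrt{1+\log(1/\beta)}$. The exponential moment is therefore at most $e^{1/4}\beta^{3/4}+e^{1/4}<e$.

By Lemma 3.1, $\mathbb E\beta^4\le X^{-4}$. By (2.1), $\pi\le(1+X^2\beta^2)/\Psi(X)$ and $\pi\le\beta$ for all $\beta$. These bounds give (3.1). ∎

### 3.3. The lower bound.

**Theorem 3.1.** *Let $\mathcal X$ be a Euclidean ball and $g=J=0$, and assume (M$_p$) or (SG). Suppose that*
$$L\ge2\mu,\qquad\epsilon\le\min\Big\{\frac{\mu D_{\mathcal X}^2}{16},\frac{\sigma_x^2}{64\mu}\Big\},\qquad\log\frac1\nu\le\frac{\sigma_xR_\mu}\epsilon .$$
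*Then every $\mu$-free scheme has cost (1.2) on some instance in which $\Phi=0$ and $f$ is a quadratic with Hessian $\mu I$.*

*Proof.* Center $\mathcal X$ at the origin. In our units, $\sigma\ge8$, $R\ge1$, and $\mathcal X$ has radius at least $\max\{2,R/2\}$. Let $N$ be the number of calls. It suffices to prove each term of (1.2) separately.

*The term $\sigma^2$.* This is the classical two-point argument. Let $f_\pm(x)=f_0(x)\mp2x_1$. The oracle returns $x-(\sigma/2)Be_1$, where $B\in\{-1,1\}$ has mean $\pm4/\sigma$. Its error is bounded by $\sigma$, and the Kullback–Leibler divergence between the two laws of an answer is at most $64/\sigma^2$.

A $1$-optimal point of $f_\pm$ satisfies $\pm x_1>0$. We may assume $\mathbb E_+N<\infty$. The event that the scheme halts with $x_1>0$ then has probability at least $1-\nu$ under $f_+$, and at most $\nu$ under $f_-$. Wald's identity [17] and the data-processing inequality give
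$$\frac{64}{\sigma^2}\,\mathbb E_+N\ge(1-2\nu)\log\frac{1-\nu}\nu\ge\frac12\log\frac1\nu .$$

*The term $\Psi(\sigma R)$.* If $R<2^{10}$, then $\Psi(\sigma R)\le2^{20}\sigma^2$, and the first part suffices. So let $R\ge2^{10}$, which gives $X\ge256$. Put $n=\Psi(X)\log(1/\nu)/32$.

Run the scheme on $f_0$ with exact gradients. Fix a random seed for which $N\le n$. This fixes the points $x^t$ at which $\nabla f$ is queried, and the output $\hat x$. Now draw $u$ uniformly from the unit sphere. We have three bounds.

- $\sum_t\pi_u(x^t)>\frac14\log(1/\nu)$ has probability at most $1/4$, by (3.1) and Markov's inequality.
- $\max_t\pi_u(x^t)>1/2$ has probability at most $16nX^{-4}\le16/X\le1/16$. Here we used $\Psi(X)\le X^2$ and $\log(1/\nu)\le32X$.
- $\gamma_u(\hat x)>1$ has probability at most $16/R\le1/64$, by Lemma 3.1(C).

So at least half of all $u$ avoid the three events. For such $u$, run the scheme with the same seed on $f_u$, using the oracle of Section 3.2. It receives exactly the answers of $f_0$ with probability
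$$\prod_t\big(1-\pi_u(x^t)\big)\ge\exp\Big(-2\sum_t\pi_u(x^t)\Big)\ge\sqrt\nu .$$
In that case it outputs $\hat x$, and Lemma 3.1 gives $f_u(\hat x)-\min_{\mathcal X}f_u\ge3/2>1$.

Every $f_u$ is an admissible instance, so the scheme errs on it with probability at most $\nu$. Averaging over $u$ and the seed yields $\frac12\sqrt\nu\,\Pr_{f_0}\{N\le n\}\le\nu$. Hence $\Pr_{f_0}\{N\le n\}\le1/2$, and $\mathbb E_{f_0}N\ge n/2$. Finally, $\Psi(X)\ge2^{-10}\Psi(\sigma R)$ by (2.1). ∎

## 4. Upper bound: stopping test and complexity analysis.

### 4.1. Intuition.

To stop safely, a scheme must exclude a slope of size $\epsilon/D$ in an unknown direction. Estimating a gradient to that accuracy takes $\sigma^2D^2/\epsilon^2$ calls. We avoid this by subtracting a linear *tilt* $\langle v,\cdot\rangle$ from the objective and minimizing the result approximately.

A strongly convex function resists any tilt, so the run ends with a small residual. Along a long flat valley, the function cannot resist. The component of $v$ along the valley must then appear either in the residual or in the gradient noise. Querying each point twice makes that noise visible, unless it is carried by rare events as in Section 3.2.

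We draw the next tilt from a magnified covariance of the observed residuals and noise. Its component along a valley then grows geometrically, and so the later rounds can be less accurate and cheaper. The amplification is similar in spirit to the noisy power method [7] and to the escape from saddle points by perturbation [8].

Sections 4.2–4.4 use the setting of Section 2.2, with an oracle for $\nabla h$ of noise level $\sigma$. Only Lemma 4.1 and Proposition 4.2(B) use more than its variance. We have not optimized the constants.

### 4.2. Tilted probes.

The following is an accelerated stochastic gradient method in the style of Ghadimi and Lan [6], with duplicated calls.

> **Algorithm 1 (Probe).** *Input:* a tilt $v$, a weight $\kappa>0$ and a length $n$.
>
> Let $\varphi(u)=\psi(u)-\langle v,u\rangle+\frac\kappa2\|u-\hat x\|^2$, $c_i=\kappa(A_n+A_i)$ and $u_0=\bar u_0=\hat x$. For $i=1,\dots,n$:
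>
> 1. Call the oracle twice at $\tilde u_i=(A_{i-1}\bar u_{i-1}+iu_{i-1})/A_i$, obtaining $s_i$ and $s_i'$.
> 2. Set $u_i=\arg\min_{u\in\mathcal U}\{i\langle s_i,u\rangle+i\varphi(u)+\frac{c_{i-1}}2\|u-u_{i-1}\|^2\}$.
> 3. Set $\bar u_i=(A_{i-1}\bar u_{i-1}+iu_i)/A_i$.
>
> *Output:* $\bar u=\bar u_n$, the residual $r=2\kappa(u_n-\hat x)$, and $\Sigma=A_n^{-2}\sum_ii^2(s_i-s_i')(s_i-s_i')^\top$.

Write $\delta_i=s_i-\nabla h(\tilde u_i)$ and $\xi=A_n^{-1}\sum_ii\delta_i$. For $\eta>0$, define
$$n(\kappa,\eta)\triangleq\Big\lceil\max\big\{1,\sqrt{8L_h/\kappa},\,2\sigma^2/(\kappa\eta)\big\}\Big\rceil .$$

**Proposition 4.1.** *Let $n\ge n(\kappa,\eta)$. Then $\mathbb E\xi=0$ and $\mathbb E\operatorname{tr}\Sigma\le2\kappa\eta$. Moreover, there is an integrable $\zeta$ with $\mathbb E\zeta\le\eta$ such that, for all $x\in\mathcal U$,*
$$F(\bar u)-F(x)+\langle v,x-\bar u\rangle\le\langle r+\xi,x-\hat x\rangle-\frac{\|r\|^2}{4\kappa}-\frac\kappa2\|\bar u-\hat x\|^2+\zeta.\tag{4.1}$$

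The proof is in Section 5.

**Corollary 4.1.** *Let $n\ge n(\kappa,\eta)$, let $x^*$ minimize $F$ on $\mathcal U$, and put $w=x^*-\hat x$.*

(A) *There is a random $W\ge0$ with $\mathbb EW\le4\Delta_\kappa+\|v\|^2/\kappa+\eta$ and*
$$\Delta+\langle v,w\rangle\le W+\langle r,w\rangle+\langle\xi,w\rangle.\tag{4.2}$$

(B) *If $F$ is $\mu$-strongly convex, then $\mathbb E\|r\|^2\le32(\kappa/\mu)^2\|v\|^2+64\kappa^2\Delta/\mu+8\kappa\eta$.*

*Proof.* (A) Let
$$W=F(\hat x)-F(\bar u)+\langle v,\bar u-\hat x\rangle-\frac\kappa2\|\bar u-\hat x\|^2-\frac{\|r\|^2}{4\kappa}+\zeta .$$
At $x=\hat x$, inequality (4.1) says that $W\ge0$. At $x=x^*$, it is (4.2). Since $\langle v,\bar u-\hat x\rangle\le\frac\kappa4\|\bar u-\hat x\|^2+\|v\|^2/\kappa$, we have $W\le\Delta_{\kappa/4}+\|v\|^2/\kappa+\zeta$. Now apply (2.3) twice.

(B) Let $x_v$ minimize $F-\langle v,\cdot\rangle$ on $\mathcal U$. The left side of (4.1) is nonnegative at $x=x_v$. Use $\langle r,x_v-\hat x\rangle\le\|r\|^2/(8\kappa)+2\kappa\|x_v-\hat x\|^2$ and take expectations. This gives
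$$\mathbb E\|r\|^2\le16\kappa^2\|x_v-\hat x\|^2+8\kappa\eta .$$
Strong convexity gives $\|x_v-x^*\|\le\|v\|/\mu$ and $\|w\|^2\le2\Delta/\mu$, and the claim follows. ∎

The vector $\xi$ is not observed. The next lemma shows that, in any fixed direction, a large value of $\xi$ usually leaves a trace in $\Sigma$. This is where $\Psi$ enters the upper bound.

**Lemma 4.1.** *Fix a vector $w$ and a number $\tau>0$. If $n\ge6\Psi(4\sigma\|w\|/\tau)$, then*
$$\Pr\{\langle\xi,w\rangle\ge32\tau\ \text{ and }\ w^\top\Sigma w\le\tau^2\}\le0.08 .$$

*Proof.* Put $X_i=(i/A_n)\langle\delta_i,w\rangle$, $Y_i=(i/A_n)\langle s_i-s_i',w\rangle$ and $\tilde Y_i=Y_i\mathbf 1\{|Y_i|\le\tau\}$. We first show that
$$\textstyle\sum_i\mathbb E|Y_i-\tilde Y_i|\le\tau.\tag{4.3}$$

Let $t=4\sigma\|w\|/\tau$. Under (M$_p$), the $L^p$ norm of $Y_i$ is at most $\tau t/n$. For $p<\infty$, the sum in (4.3) is therefore at most $\tau n(t/n)^p$, which is at most $\tau$ once $n\ge t^q$. For $p=\infty$, the sum vanishes once $n\ge t$.

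Under (SG), the inequality $a^{p/2}\le(p/(2e))^{p/2}e^a$ gives (M$_p$) with constant $\sigma\sqrt{p/2}$, for every finite $p\ge2$. If $t\le1$, take $p=2$. Otherwise take $p=2+\log t$, for which $(t\sqrt{p/2})^q\le2e\,t\sqrt{p/2}\le6\Psi(t)$. This proves (4.3).

Let $\mathcal F_i$ be generated by the first $i$ pairs of calls, and put $\tilde X_i=\mathbb E[\tilde Y_i\mid\mathcal F_{i-1},s_i]$. Given $\mathcal F_{i-1}$, the answers $s_i$ and $s_i'$ are independent and identically distributed. So $\tilde Y_i$ is conditionally symmetric, and $(\tilde X_i)$ is a martingale difference sequence. Also $X_i=\mathbb E[Y_i\mid\mathcal F_{i-1},s_i]$, so (4.3) gives $\sum_i\mathbb E|X_i-\tilde X_i|\le\tau$.

The indicators $I_i=\mathbf 1\{\sum_{j<i}\tilde Y_j^2\le\tau^2\}$ are predictable, and $\sum_iI_i\tilde Y_i^2\le2\tau^2$. By orthogonality and Jensen's inequality, $\mathbb E(\sum_iI_i\tilde X_i)^2\le2\tau^2$.

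On the event in the lemma, every $I_i$ equals one. Hence either $\sum_iI_i\tilde X_i\ge16\tau$ or $\sum_i|X_i-\tilde X_i|\ge16\tau$. These two events have probabilities at most $1/128$ and $1/16$. ∎

### 4.3. A local test.

The *local test* with parameters $(\kappa,\eta)$ first runs a probe with $v=0$ and $n=n(\kappa,\eta)$. Put $b=\hat x-\bar u$. The test then calls the oracle once at each point $\bar u+(j/n)b$, for $j=1,\dots,n$. With $\bar s$ the average of these $n$ answers, it accepts if
$$T\triangleq\langle\bar s,b\rangle+\psi(\hat x)-\psi(\bar u)-\tfrac\kappa4\|b\|^2\le34\eta .$$

**Lemma 4.2.** *The local test uses $3n(\kappa,\eta)$ calls. If $\Delta\le\eta$, it accepts with probability at least $31/32$. If $\Delta_\kappa\ge300\eta$, it accepts with probability at most $2/3$.*

*Proof.* Let $\phi(t)=h(\bar u+tb)$ and $U=\frac1n\sum_{j=1}^n\phi'(j/n)$. Since $\phi'$ is nondecreasing,
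$$0\le U-\big(\phi(1)-\phi(0)\big)\le\big(\phi'(1)-\phi'(0)\big)/n .$$
By smoothness, the right side is at most $\phi(1)+\phi(0)-\phi(1-\frac1n)-\phi(\frac1n)+L_h\|b\|^2/n^2$. The same four-term expression for $\psi$ is nonnegative by convexity. So the right side is at most $F(\hat x)+F(\bar u)-2\min F+\kappa\|b\|^2/8$, and
$$F(\hat x)-F(\bar u)\le U+\psi(\hat x)-\psi(\bar u)\le2\Delta+\kappa\|b\|^2/8 .$$

Let $\bar\delta$ be the average error in $\bar s$, and put $Z=2\|\bar\delta\|^2/\kappa$. Then $\mathbb EZ\le\eta$ and $|\langle\bar s,b\rangle-U|\le\kappa\|b\|^2/8+Z$. Therefore
$$\Gamma-Z\le T\le2\Delta+Z,\qquad\text{where }\ \Gamma\triangleq F(\hat x)-F(\bar u)-\tfrac\kappa2\|b\|^2 .$$
Since $\Pr\{Z>32\eta\}\le1/32$, the first claim follows.

For the second claim, use $\langle r,x-\hat x\rangle-\|r\|^2/(4\kappa)\le\kappa\|x-\hat x\|^2$ in (4.1). Taking expectations and then maximizing over $x$ gives $\mathbb E\Gamma\ge\Delta_\kappa-\eta$. On the other hand, $\Gamma\le\Delta_{\kappa/2}\le2\Delta_\kappa$ always. Markov's inequality for $2\Delta_\kappa-\Gamma$ yields
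$$\Pr\{\Gamma<\Delta_\kappa/4\}\le\frac{\Delta_\kappa+\eta}{7\Delta_\kappa/4}<0.58 .$$
If $\Gamma\ge\Delta_\kappa/4$ and $Z\le32\eta$, then $T\ge43\eta$ and the test rejects. Finally, $0.58+1/32<2/3$. ∎

### 4.4. A global test.

The local test can miss the case in which $\Delta$ is large and $\Delta_\kappa$ is small. The next test detects it. Here $\mathcal U\subset\mathbb R^d$.

> **Algorithm 2 (Global test).** *Input:* a weight $\kappa$ and a tolerance $\theta$.
>
> Set $\eta=2^{-50}\theta$, $\ \bar R=\min\{D,\theta\sqrt{d/(\kappa\eta)}\}$, $\ K=\lceil\log_2(16+\kappa D^2/\theta)\rceil$ and $V_0=(\kappa\eta/d)I$. For $k=0,\dots,K-1$:
>
> 1. Set $\eta_k=(3/2)^k\eta$ and $n_k=\max\{n(\kappa,\eta_k),\lceil6\Psi(2^{16-k}\sigma\bar R/\theta)\rceil\}$.
> 2. Draw $v\sim\mathcal N(0,V_k)$. Run two probes of weight $\kappa$ and length $n_k$, with tilts $\pm v$, obtaining $(r_\pm,\Sigma_\pm)$.
> 3. Set $V_{k+1}=V_k+2^{24}\sum_\pm(r_\pm r_\pm^\top+\Sigma_\pm)$.
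>
> *Accept* if $\operatorname{tr}V_k\le2^{k-13}\kappa\theta$ for all $k\le K$.

**Proposition 4.2.** *Algorithm 2 uses*
$$O\Big(K\big(1+\sqrt{L_h/\kappa}\big)+\frac{\sigma^2}{\kappa\theta}+\Psi\Big(\frac{\sigma\bar R}\theta\Big)\Big)$$
*calls, and has the following properties.*

(A) *If $F$ is $\mu$-strongly convex with $\mu\ge2^{16}\kappa$, and $\Delta\le\eta$, it accepts with probability at least $15/16$.*

(B) *If $\Delta>\theta$ and $\Delta_\kappa\le300\eta$, it accepts with probability at most $1/10$. This part needs no strong convexity.*

*Proof.* The number of calls is $4\sum_kn_k$. The stated bound follows from (2.1) by summing geometric series.

(A) Let $m_k=\mathbb E\operatorname{tr}V_k$. Given $V_k$, the tilt satisfies $\mathbb E\|v\|^2=\operatorname{tr}V_k$. Proposition 4.1 and Corollary 4.1(B) give
$$m_{k+1}\le m_k+2^{25}\big(2^{-27}m_k+11\kappa\eta_k\big)\le\tfrac54m_k+2^{29}\kappa\eta_k .$$
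By induction, $m_k\le2^{31}\kappa\eta_k=2^{-19}(3/2)^k\kappa\theta$. By Markov's inequality, the test rejects with probability at most $2^{-6}\sum_{k\ge0}(3/4)^k=1/16$.

(B) Fix a minimizer $x^*$ of $F$ and let $w=x^*-\hat x\ne0$. We follow the nondecreasing sequence
$$a_k\triangleq\max\big\{\Delta,(w^\top V_kw)^{1/2}\big\}.$$
Since $\Delta>\theta$ and $\|w\|\le D$, the choices of $V_0$ and $\bar R$ give
$$a_0\ge\theta,\qquad a_0\ge\theta\|w\|/\bar R.\tag{4.4}$$
Call an index $k$ *regular* if $\operatorname{tr}V_k\le2^{k-13}\kappa\theta$ and $a_k\ge2^ka_0/10$.

*Step 1: if $k<K$ is regular, then $a_{k+1}\ge4a_k$ with conditional probability at least $2/3$.*

Condition on the earlier rounds. Of the two probes in round $k$, consider one whose tilt has nonnegative inner product with $w$. For this probe, (4.2) reads
$$\Delta+|\langle v,w\rangle|\le W+\langle r,w\rangle+\langle\xi,w\rangle .$$
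Put $\tau=2^{-10}a_k$. We exclude three events.

- The left side is less than $a_k/8$. This requires $a_k^2=w^\top V_kw$, in which case $\langle v,w\rangle/a_k$ is standard normal. The probability is at most $0.1$.
- $W>a_k/16$. We have $\mathbb EW\le1200\eta+2^{k-13}\theta+\eta_k\le2^{k-12}\theta$, while $a_k\ge2^k\theta/10$. The probability is at most $0.04$.
- $\langle\xi,w\rangle\ge a_k/32$ and $w^\top\Sigma w\le\tau^2$. Regularity and (4.4) give $4\sigma\|w\|/\tau\le2^{16-k}\sigma\bar R/\theta$, so Lemma 4.1 applies conditionally on $v$. The probability is at most $0.08$.

Outside these events, $\langle r,w\rangle+\langle\xi,w\rangle\ge a_k/16$. Hence either $\langle r,w\rangle\ge a_k/32\ge\tau$ or $w^\top\Sigma w>\tau^2$. In both cases $w^\top V_{k+1}w\ge2^{24}\tau^2=16a_k^2$.

*Step 2: the index $K$ is never regular.*

Suppose it is. Since $K\ge4$, we have $a_K>a_0\ge\Delta$, and so $a_K^2=w^\top V_Kw$. By (4.4),
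$$\frac{4^K\theta^2\|w\|^2}{100\bar R^2}\le a_K^2\le2^{K-13}\kappa\theta\|w\|^2 .$$
This gives $2^K\le\kappa D^2/\theta$, contrary to the choice of $K$.

*Step 3: conclusion.*

Let $Q_k=2^ka_0/(10a_k)$, and let $k^*\le K$ be the first index that is not regular. At a regular index, Step 1 shows that the conditional mean of $Q_{k+1}$ is at most $2Q_k(\frac23\cdot\frac14+\frac13)=Q_k$. Optional stopping gives $\mathbb EQ_{k^*}\le Q_0=1/10$.

If the test accepts, the trace condition holds at $k^*$, and so $Q_{k^*}>1$. This has probability at most $1/10$. ∎

### 4.5. The $\mu$-free scheme.

Candidates come from a restarted method that uses a guess $\lambda$ of the modulus. Its analysis is in Section 5.

**Proposition 4.3.** *Assume (M$_2$). For $0<\lambda\le L$ and $\epsilon>0$, there is a method $\mathrm{Solve}(\lambda,\epsilon)$ that always makes $O(N_0(\lambda,\epsilon))$ calls and returns a feasible pair in $\operatorname{dom}g\times\operatorname{dom}J$. If $\lambda\le\mu$, this pair satisfies $\mathbb EG\le\epsilon$.*

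To examine a candidate $(\hat x,\hat y)$ with parameters $(\lambda,\epsilon)$, put $\kappa=2^{-16}\lambda$, $\theta=\epsilon/2$ and $\eta=2^{-51}\epsilon$.

- A *short trial* runs two local tests. One is on $S(\cdot,\hat y)$ at $\hat x$, with parameters $(\kappa,\eta)$. The other is on $-S(\hat x,\cdot)$ at $\hat y$, with parameters $(\epsilon/(4D_{\mathcal Y}^2),\eta)$.
- A *full trial* also runs Algorithm 2 on $S(\cdot,\hat y)$ at $\hat x$, with input $(\kappa,\theta)$.

A trial *passes* if all its tests accept. On the primal side, $L_h=L+L_{xx}$ and $\bar R=O(R_\lambda)$. So, for $\lambda\le L$, a short trial costs $O(N_0(\lambda,\epsilon))$, and a full trial costs $O(C(\lambda))$, where
$$C(\lambda)\triangleq N_0(\lambda,\epsilon)+\Psi(\sigma_xR_\lambda/\epsilon).$$

**Lemma 4.3.**

(A) *If $G(\hat x,\hat y)\le2^{-51}\epsilon$, a short trial passes with probability at least $7/8$. When $\lambda\le\mu$, the same holds for a full trial.*

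(B) *If $G(\hat x,\hat y)>\epsilon$, a full trial passes with probability at most $2/3$. When $\lambda\le\mu$, the same holds for a short trial.*

*Proof.* (A) Both parts of (2.2) are at most $\eta$. Each local test rejects with probability at most $1/32$. If $\lambda\le\mu$, the global test rejects with probability at most $1/16$.

(B) One part of (2.2) exceeds $\epsilon/2$. If it is the second part, (2.4) shows that its local suboptimality is at least $\epsilon/4\ge300\eta$, and Lemma 4.2 applies.

Suppose it is the first part. Lemma 4.2 applies when $\Delta_\kappa\ge300\eta$, and Proposition 4.2(B) applies otherwise. If $\lambda\le\mu$, then (2.4) rules out the latter case. ∎

A candidate *wins a vote* of $m$ independent trials if at least $3m/4$ of them pass. In each case covered by Lemma 4.3, Hoeffding's inequality shows that the vote has the wrong outcome with probability at most $e^{-m/72}$.

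As functions of $\lambda$, both $N_0(\lambda,\epsilon)$ and $C(\lambda)$ are continuous, strictly decreasing, and unbounded as $\lambda\to0$. Both become nondecreasing when multiplied by $\lambda$; for $C$ this uses (2.1). In particular, the guesses below are well defined.

> **Algorithm 3 ($\mu$-free scheme).** For $j=0,1,\dots$:
>
> 1. Let $\lambda_j\in(0,L]$ solve $C(\lambda_j)=2^jC(L)$.
> 2. Compute a candidate by $\mathrm{Solve}(\lambda_j,2^{-55}\epsilon)$.
> 3. Hold a vote of $M_j=\lceil72\log(2(j+1)^2/\nu)\rceil$ full trials with parameters $(\lambda_j,\epsilon)$. If the candidate wins, output it and halt.

**Theorem 4.1.**

(A) *Under (M$_p$) or (SG), Algorithm 3 is a $\mu$-free scheme. On every instance with modulus $\mu$, it halts almost surely and has cost (1.3).*

(B) *Suppose that $\mu$ is given, and assume only (M$_2$). With $\lambda_j\equiv\mu$ and short trials, the algorithm errs with probability at most $\nu$ and has cost $O(N_0(\mu,\epsilon)\log(1/\nu))$.*

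*Proof.* (A) By Lemma 4.3(B), the probability of ever returning a pair with $G>\epsilon$ is at most $\sum_{j\ge0}\nu/(2(j+1)^2)<\nu$.

Let $j^*$ be the first index with $\lambda_{j^*}\le\mu$. Then
$$2^{j^*}C(L)\le2C(\mu)\le2(L/\mu)\,C(L),$$
so $j^*+1\le\log_2(4L/\mu)$.

In a round $j\ge j^*$, Markov's inequality shows that the candidate has $G\le2^{-51}\epsilon$ with probability at least $15/16$. Such a candidate loses its vote with probability at most $\nu/2\le1/32$. So the round halts with conditional probability at least $7/8$.

Round $j$ costs $O(2^jC(L)M_j)$. The expected total is therefore
$$O\Big(C(L)\sum_{j\ge0}8^{-(j-j^*)_+}\,2^jM_j\Big)=O\big(C(\mu)M_{j^*}\big),$$
which is (1.3).

(B) Both parts of Lemma 4.3 now apply to short trials, so the error bound is unchanged. Round $j$ costs $O(N_0(\mu,\epsilon)M_j)$ and is reached with probability at most $8^{-j}$. ∎

### 4.6. Discussions.

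**4.6.1. Fixed budgets.** Question (I) can also be read as asking for a method that receives a budget and need not know the accuracy it reaches. That version has a positive answer, by a selection rule in the style of Lepski [12]. The polynomial loss in Theorem 3.1 is therefore due to the requirement to stop with a guarantee.

**Proposition 4.4.** *Assume (M$_2$). There is a method that receives $n\ge2$ and $\nu$, but neither $\mu$ nor $\epsilon$, and makes $n\cdot\operatorname{polylog}(n/\nu)$ calls. For every $\epsilon$ with $2N_0(\mu,\epsilon)\le n$, its output has $G\le\epsilon$ with probability at least $1-\nu$.*

*Proof.* Let $\lambda_j=2^{-j}L$, and let $\epsilon_j$ be the least accuracy with $N_0(\lambda_j,\epsilon_j)\le n$. Keep the $O(\log n)$ levels $j\ge0$ for which it exists. The sequence $(\epsilon_j)$ is nondecreasing.

At each level $j$, generate $\lceil\log(2/\nu)\rceil$ candidates by $\mathrm{Solve}(\lambda_j,2^{-55}\epsilon_j)$. Submit every candidate, at every level $i$, to a vote of short trials with parameters $(\lambda_i,\epsilon_i)$. If there are $M$ votes in all, use $\lceil72\log(2M/\nu)\rceil$ trials in each. Output a candidate that wins at all levels $i\ge j$, with $j$ as small as possible. If there is none, output any feasible pair.

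Let $j^*$ be the first index with $\lambda_{j^*}\le\mu$. Then $N_0(\lambda_{j^*},\epsilon)\le2N_0(\mu,\epsilon)\le n$, so $\epsilon_{j^*}\le\epsilon$. With probability at least $1-\nu$, some candidate has $G\le2^{-51}\epsilon_{j^*}$ and all votes covered by Lemma 4.3 have the right outcome. That candidate wins at all levels $i\ge j^*$. Hence the output wins at level $j^*$, and its gap is at most $\epsilon_{j^*}$. ∎

**4.6.2. Scope.** Our optimality claims concern the terms in $\sigma_x$. The noise-free terms of $N_0$ are those of [18], and we do not claim that they are optimal; see [16]. We do not know whether the double logarithm of $L/\mu$ in (1.3) is needed.

Our upper bounds are narrower than those of [18] in two respects. They are Euclidean, and Lemma 4.1 needs two calls at one point to be independent and identically distributed. General norms and general martingale noise remain open.

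## 5. Proofs of Propositions 4.1 and 4.3.

We use two standard inequalities. First, suppose that $u^+$ minimizes $P(\cdot)+\frac c2\|\cdot-u\|^2$ over a convex set, where $P$ is $m$-strongly convex and $m\ge0$. Then, for all $x$ in the set,
$$P(u^+)-P(x)\le\tfrac c2\|x-u\|^2-\tfrac{c+m}2\|x-u^+\|^2-\tfrac c2\|u^+-u\|^2.\tag{5.1}$$
Second, let $\tilde u=(A_{i-1}\bar u+iu)/A_i$ and $\bar u^+=(A_{i-1}\bar u+iu^+)/A_i$. For a convex $L_h$-smooth function $h$,
$$A_ih(\bar u^+)-A_{i-1}h(\bar u)-ih(x)\le i\langle\nabla h(\tilde u),u^+-x\rangle+L_h\|u^+-u\|^2.\tag{5.2}$$
To obtain (5.2), apply the descent lemma at $\tilde u$ and use $i^2\le2A_i$. Then bound the tangent at $\tilde u$ by $h$ at the points $\bar u$ and $x$.

*Proof of Proposition 4.1.* Apply (5.1) to step 2 of Algorithm 1, noting that $c_{i-1}+i\kappa=c_i$, and add (5.2). Since $c_0=\kappa A_n\ge4L_h$, the coefficient of $\|u_i-u_{i-1}\|^2$ is at most $-c_0/4$. Also,
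$$i\langle\delta_i,u_{i-1}-u_i\rangle-\tfrac{c_0}4\|u_i-u_{i-1}\|^2\le i^2\|\delta_i\|^2/c_0 .$$
We obtain
$$\begin{aligned}&A_ih(\bar u_i)-A_{i-1}h(\bar u_{i-1})+i\varphi(u_i)-i(h+\varphi)(x)\\&\qquad\le\tfrac{c_{i-1}}2\|x-u_{i-1}\|^2-\tfrac{c_i}2\|x-u_i\|^2+i\langle\delta_i,x-u_{i-1}\rangle+i^2\|\delta_i\|^2/c_0 .\end{aligned}$$
Sum over $i$, divide by $A_n$, and use the convexity of $\varphi$. The left side of (4.1) is then at most
$$\kappa\|x-\hat x\|^2-\kappa\|x-u_n\|^2-\tfrac\kappa2\|\bar u-\hat x\|^2+\langle\xi,x-\hat x\rangle+\zeta,$$
where
$$\zeta=\frac1{A_n}\sum_ii\langle\delta_i,\hat x-u_{i-1}\rangle+\frac1{\kappa A_n^2}\sum_ii^2\|\delta_i\|^2 .$$
The identity $\kappa\|x-\hat x\|^2-\kappa\|x-u_n\|^2=\langle r,x-\hat x\rangle-\|r\|^2/(4\kappa)$ gives (4.1).

Both $\xi$ and the first sum in $\zeta$ have mean zero. Hence $\mathbb E\zeta\le2\sigma^2/(\kappa n)\le\eta$. Finally, $\mathbb E\|s_i-s_i'\|^2\le2\sigma^2$, so $\mathbb E\operatorname{tr}\Sigma\le4\sigma^2/n\le2\kappa\eta$. ∎

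*Proof of Proposition 4.3.* We restart the stochastic accelerated mirror-prox method of Chen, Lan and Ouyang [5]. As in [18], progress is measured by the primal distance.

*One stage.* Fix $\eta>0$ and put $\varrho^2=32\eta/\lambda$. Work in the rescaled variable $z=(x/\varrho,\,y/D_{\mathcal Y})$, and let $\chi(z)=g(x)+J(y)$. In this variable:

- $f$ is $\ell$-smooth, with $\ell=L\varrho^2$.
- The field $H=(\nabla_x\Phi,-\nabla_y\Phi)$ is $\Lambda$-Lipschitz, with $\Lambda=L_{xx}\varrho^2+2L_{yx}\varrho D_{\mathcal Y}+L_{yy}D_{\mathcal Y}^2$.
- One primal and one dual call estimate $\nabla f(z')+H(z)$ with variance at most $\varsigma^2=\sigma_x^2\varrho^2+\sigma_y^2D_{\mathcal Y}^2$.

Let $n=\lceil\max\{1,\sqrt{8\ell/\eta},4\Lambda/\eta,5\varsigma^2/\eta^2\}\rceil$ and $c=\eta A_n$, so that $c\ge\max\{4\ell,2n\Lambda\}$. Start from $z_0=\bar z_0$. For $i=1,\dots,n$, put $\tilde z_i=(A_{i-1}\bar z_{i-1}+iz_{i-1})/A_i$, and compute over the feasible set
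$$\hat z_i=\arg\min_z\big\{i\langle s_i,z\rangle+i\chi(z)+\tfrac c2\|z-z_{i-1}\|^2\big\},\qquad z_i=\arg\min_z\big\{i\langle\hat s_i,z\rangle+i\chi(z)+\tfrac c2\|z-z_{i-1}\|^2\big\}.$$
Here $s_i$ estimates $\nabla f(\tilde z_i)+H(z_{i-1})$ with error $\delta_i$, and $\hat s_i$ estimates $\nabla f(\tilde z_i)+H(\hat z_i)$ with error $\hat\delta_i$. Set $\bar z_i=(A_{i-1}\bar z_{i-1}+i\hat z_i)/A_i$.

Apply (5.1) to the first update with comparison point $z_i$, and to the second with comparison point $z$. Adding the results and using Young's inequality gives
$$i\big[\langle\hat s_i,\hat z_i-z\rangle+\chi(\hat z_i)-\chi(z)\big]\le\tfrac c2\big(\|z-z_{i-1}\|^2-\|z-z_i\|^2-\|\hat z_i-z_{i-1}\|^2\big)+\tfrac{i^2}{2c}\|\hat s_i-s_i\|^2 .$$
The last term is at most $\frac c4\|\hat z_i-z_{i-1}\|^2+\frac{i^2}c\|\hat\delta_i-\delta_i\|^2$. Add (5.2) for $f$, whose quadratic term is at most $\frac c4\|\hat z_i-z_{i-1}\|^2$. Then use $\Phi(\hat x_i,y)-\Phi(x,\hat y_i)\le\langle H(\hat z_i),\hat z_i-z\rangle$, sum over $i$, and apply Jensen's inequality.

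Let $(\bar x,\bar y)$ be the point $\bar z_n$ in the original variables, and let $\xi=A_n^{-1}\sum_ii\hat\delta_i$. After bounding $\langle\xi,z-z_0\rangle$ by $\frac\eta2\|z-z_0\|^2+\|\xi\|^2/(2\eta)$, we get, for all feasible $(x,y)$,
$$S(\bar x,y)-S(x,\bar y)\le\eta\|z-z_0\|^2+Z\le\tfrac\lambda{32}\|x-x_0\|^2+\eta+Z.\tag{5.3}$$
Here
$$Z=\frac{\|\xi\|^2}{2\eta}+\frac1{A_n}\sum_ii\langle\hat\delta_i,z_0-\hat z_i\rangle+\frac1{\eta A_n^2}\sum_ii^2\|\hat\delta_i-\delta_i\|^2$$
does not depend on $(x,y)$, and $\mathbb EZ\le5\varsigma^2/(n\eta)\le\eta$.

*Restarts.* Let $\lambda\le\mu$ and write $G=G(\bar x,\bar y)$, which is finite by (5.3). Let $x^*$ minimize $\max_yS(\cdot,y)$, and let $x^\circ$ minimize $S(\cdot,\bar y)$. Strong convexity and weak duality give
$$\tfrac\lambda2\|x^\circ-x^*\|^2\le S(x^*,\bar y)-S(x^\circ,\bar y)\le G,\qquad\tfrac\lambda2\|\bar x-x^*\|^2\le G .$$
Taking $x=x^\circ$ in (5.3) and maximizing over $y$ yields
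$$\tfrac78G\le\tfrac\lambda{16}\|x_0-x^*\|^2+\eta+Z .$$

Put $\epsilon_k=4^k\epsilon$. Suppose that $\lambda\mathbb E\|x_0-x^*\|^2\le8\epsilon_k$, and run a stage with $\eta=\epsilon_k/8$. Then $\mathbb EG\le\epsilon_k$, and so $\lambda\mathbb E\|\bar x-x^*\|^2\le8\epsilon_{k-1}$.

Begin with the least $k\ge0$ such that $\lambda D_{\mathcal X}^2\le8\epsilon_k$. Run stages down to $k=0$, starting each from the previous output. The final output has $\mathbb EG\le\epsilon$.

There are $O(\log(8+\lambda D_{\mathcal X}^2/\epsilon))$ stages. Each costs $O(\sqrt{L/\lambda}+L_{xx}/\lambda)$ calls, plus a constant multiple of the last four terms of $N_0(\lambda,\epsilon_k)$. Those terms decrease geometrically in $k$. The total is therefore $O(N_0(\lambda,\epsilon))$, whether or not $\lambda\le\mu$. ∎

## Acknowledgments.

The problem class and both questions are from Zhao [18]. Oracles that hide a signal in rare large answers, as in Section 3.2, go back to Nemirovski and Yudin [15], where the exponent $p/(p-1)$ arises for $p\le2$. Such oracles are also central to the lower bounds of Arjevani et al. [1] and of Carmon and Hinder [4].
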